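# Sharp error probabilities for the quasi-clique test of covariate-related subnetworks

Claude

*Autonomous unpublished manuscript*

## SUMMARY

One can test for a covariate-related subnetwork by asking whether an $n$-node graph contains $k$ nodes with edge density at least $\gamma$. We determine both error probabilities of this test when the edges are independent and the background and subnetwork densities $p<\gamma<q$ are fixed. The type I error is obtained up to a factor $1+o(1)$ whenever the expected number of false subnetworks of size $k$ tends to zero. The type II error exponent is obtained when $k$ exceeds a large constant times $\log n$ and the true subnetworks are much larger than $k$. If $k\gg\log n$, we also obtain its second-order term. The main step is a lower-tail large deviation theorem for the largest quasi-clique of a random graph. We prove it by planting a subnetwork, one edge at a time, inside a graph conditioned to have none.

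*Keywords*: Error exponent; Large deviations; Quasi-clique; Random graph; Relative entropy.

## 1. INTRODUCTION

In connectome studies, the edges associated with a covariate form a binary graph, and a large dense subgraph is evidence of a network-level effect. Chen *and others* (2024, Lemma 2.1) justify this with two bounds. In an Erdős–Rényi graph, a $\gamma$-quasi-clique on $k\gg\sqrt n$ nodes occurs with probability at most $2n\exp(-c_1k^2)$. When subnetworks much larger than $\sqrt n$ are present, the test with $k\asymp\sqrt n$ misses them with probability at most $\exp(-c_2k^2)$.

The typical size of the largest quasi-clique is well understood. Balister *and others* (2019) proved that, for fixed densities, it concentrates on two explicit integers of order $\log n$. Bogerd (2020) treated inhomogeneous graphs, and El Cheairi and Gamarnik (2022) studied densest subgraphs of polynomial size. Arias-Castro and Verzelen (2014) found the detection boundary for a planted dense subgraph. These results say when the errors vanish, but they do not give their sharp rates.

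The type II error is the harder of the two, since it is the probability that all of many overlapping sets are sparse. Lower tails for counts of a fixed subgraph have been studied by Chatterjee and Varadhan (2011), Kozma and Samotij (2023), and Kwan and Pham (2026). The enumeration results of Bollobás and Nikiforov (2010) and Mousset *and others* (2014) concern forbidden subgraphs on $o(\log n)$ nodes. Here the forbidden subgraphs have order $\log n$ or more.

This article makes three contributions, all for fixed densities. First, we replace the null bound by an asymptotic equality, valid down to the logarithmic threshold. Second, we find the type II error exponent for thresholds above a large multiple of $\log n$ and well below the subnetwork sizes. For $k\gg\log n$ its leading term is elementary. What is new is the second-order term in that range, and the leading term when $k\asymp\log n$. Third, we complement Balister *and others* (2019) with a lower-tail estimate. Falling a small fixed fraction below the typical size has probability $\exp\{-\Theta(n^2)\}$, and we identify the constant.

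## 2. METHODS

### 2.1. Background: quasi-cliques and relative entropy

Let $e(S)$ be the number of edges inside a node set $S$. Call $S$ *dense* if $e(S)\ge\gamma\binom{|S|}2$, and let $\omega_\gamma$ be the largest size of a dense set. Deleting a node of minimum degree preserves denseness, so $\omega_\gamma\ge k$ exactly when some $k$-set is dense. Throughout, $k\ge2$ and

$$K=\binom k2,\quad D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\quad \ell(x)=\log\frac x{1-x},\quad\sigma(x)=\sqrt{x(1-x)}.$$

We use Pinsker's inequality $D(x\|y)\ge2(x-y)^2$ and the identity

$$D(x\|q)=D(u\|q)+\{\ell(q)-\ell(u)\}(u-x)+D(x\|u).\tag{2.1}$$

For $k<m$, define $r(m,k)\in(0,\gamma)$ by

$$K\,D\big(\gamma\,\|\,r(m,k)\big)=\log\binom mk.\tag{2.2}$$

### 2.2. The general model

Fix $0<p<\gamma<q<1$. The graph has $n$ nodes and independent edges.

Under $H_0$, every edge has probability $p$. Under $H_a$, there are disjoint node sets $V_1,\dots,V_C$ of sizes $m_1,\dots,m_C$, where $C\ge1$ may depend on $n$. Pairs inside a set $V_c$ have probability $q$, and all other pairs have probability $p$.

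The test rejects $H_0$ when $\omega_\gamma\ge k$. Chen *and others* (2024) write $|G^\beta[\gamma]|$ for $\omega_\gamma$ and $v_0$ for $k$.

### 2.3. Error probabilities of the test

Put $\mu_k=\binom nk\,\mathbb P\{\mathrm{Bin}(K,p)\ge\gamma K\}$ and $\lambda=\ell(\gamma)-\ell(p)$.

**THEOREM 2.1** Fix $0<p<\gamma<q<1$ and let $n\to\infty$.

- **(i)** Under $H_0$, if $k\le n$ and $\mu_k\to0$, then
$$\mathbb P(\omega_\gamma\ge k)\sim\mu_k\sim\binom nk\frac{\exp\{-KD(\gamma\|p)-\lambda(\lceil\gamma K\rceil-\gamma K)\}}{(1-e^{-\lambda})\,\sigma(\gamma)\sqrt{2\pi K}}.$$

- **(ii)** There is a constant $A=A(p,\gamma,q)$ with the following property. Under $H_a$, if $k\ge A\log n$ and $\min_c m_c/k\to\infty$, then
$$-\log\mathbb P(\omega_\gamma<k)=\sum_{c=1}^C\binom{m_c}2\big\{D(r_c\|q)+o(\gamma-r_c)\big\},\qquad r_c=r(m_c,k).$$
If also $k/\log n\to\infty$, the expression in braces equals
$$D(\gamma\|q)+(2+o(1))\{\ell(q)-\ell(\gamma)\}\,\sigma(\gamma)\sqrt{\frac{\log(m_c/k)}k}.$$
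The error terms are uniform in $c$.

Since $\mu_k\le n^ke^{-KD(\gamma\|p)}/k!$, part (i) covers every $k$ between $1+2\log n/D(\gamma\|p)$ and $n$. Part (ii) says that a miss costs as much as lowering the density of each $V_c$ to $r_c$, which is strictly below $\gamma$.

### 2.4. The lower tail in a single random graph

Part (ii) rests on a result about the Erdős–Rényi graph $G(m,q)$. Let

$$N=\binom m2,\qquad I=I(m,k)=-\frac1N\log\mathbb P\{\omega_\gamma(G(m,q))<k\}.$$

**THEOREM 2.2** Fix $\gamma,q\in(0,1)$, in either order. Let $m\to\infty$ and $r=r(m,k)$.

- **(a)** There is $r_0=r_0(\gamma,q)\in(0,\min\{\gamma,q\})$ such that, if $k=O(\log m)$ and $r_0\le r\le q-(\log k)/k$, then
$$I=D(r\|q)+O\Big((q-r)\frac{\log k}k\Big).$$

- **(b)** If $q>\gamma$, $k/\log m\to\infty$ and $m/k\to\infty$, then
$$I=D(\gamma\|q)+(2+o(1))\{\ell(q)-\ell(\gamma)\}\,\sigma(\gamma)\sqrt{\frac{\log(m/k)}k}.$$

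In case (b), equation (2.2) gives $\gamma-r\sim2\sigma(\gamma)\sqrt{\log(m/k)/k}$. By (2.1), the conclusion is therefore equivalent to $I=D(r\|q)+o(\gamma-r)$.

### 2.5. Planting inside the conditioned graph

The upper bounds on $I$ come from lowering the edge probability. The difficulty is to exclude cheaper ways of avoiding dense sets, which might use strongly dependent edges.

Let $(X_f)$ be the edge indicators of $G(m,q)$ *conditioned on* $\omega_\gamma<k$. Independently, give the pairs $f$ independent uniform times $\tau_f\in[0,1]$ and independent fair signs $\zeta_f$. Write $f\prec g$ if $\tau_f<\tau_g$. Let $\mathcal F_g$ be generated by all the times and by $(X_f,\zeta_f)_{f\prec g}$, and set

$$P_g=\mathbb P(X_g=1\mid\mathcal F_g).$$

Martingale calculations are made conditionally on the times. We write $\operatorname{av}_g$ for the average over the $N$ pairs.

On its support, the conditioned law has constant density $e^{NI}$ with respect to $G(m,q)$. By the chain rule, almost surely,

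$$NI=\sum_g\Big\{X_g\log\frac{P_g}q+(1-X_g)\log\frac{1-P_g}{1-q}\Big\}.\tag{2.3}$$

Taking expectations gives

$$I=\operatorname{av}_g\mathbb E\,D(P_g\|q).\tag{2.4}$$

Now let $\eta_f\ge-1$ be bounded, determined by $\mathcal F_f$ and $(X_f,\zeta_f)$, and such that $\mathbb E(\eta_f\mid\mathcal F_f)=0$. Put

$$W=\prod_f(1+\eta_f),\qquad W^g=\prod_{f\prec g}(1+\eta_f).$$

Both have mean one. Every $k$-set $S$ satisfies $e(S)<\gamma K$ almost surely. Multiplying by $W$ and taking expectations, we obtain

$$\sum_{g\subset S}\mathbb E\Big[W^g\big\{\mathbb E\big((1+\eta_g)X_g\mid\mathcal F_g\big)-\gamma\big\}\Big]<0.\tag{2.5}$$

We choose $W$ to raise the edge probabilities in $S$. If the added relative entropy is a little below $\log\binom mk$, the location of a random $S$ stays hidden. Averaging (2.5) over $S$ then constrains the $P_g$, and hence $I$.

Several ingredients are borrowed. The entropy approach to lower tails is closest to Kozma and Samotij (2023). Truncated second moments of planted likelihood ratios appear in Arias-Castro and Verzelen (2014), for a product measure. Our truncation over subsets follows the flatness idea of Balister *and others* (2019). The supporting-line step is modeled on Lubetzky and Zhao (2015). Full proofs are in the supplementary material below.

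## 3. APPLICATIONS

### 3.1. Comparison with the earlier bounds

For $k\gg\sqrt n$, the null exponent in Chen *and others* (2024) is less than $(\gamma-p)^2k^2/4$. The true exponent is $(1+o(1))D(\gamma\|p)k^2/2$, which is asymptotically more than four times as large.

Their conditions under the alternative, $k=c_0\sqrt n$ and $m_c\gg\sqrt n$, lie within Theorem 2.1(ii). Their exponent is $O(n)$, whereas the true exponent has order $\sum_cm_c^2\gg n$.

### 3.2. The lower tail under the null hypothesis

Apply Theorem 2.2(a) with $p$ in place of $q$, and put $a_0=D(\gamma\|p)/D(\gamma\|r_0)<1$. For fixed $a\in(a_0,1)$ and $k\sim2a\log n/D(\gamma\|p)$, we get

$$-\log\mathbb P\{\omega_\gamma(G(n,p))<k\}\sim\binom n2D(r_a\|p),$$

where $r_a<p$ solves $D(\gamma\|r_a)=D(\gamma\|p)/a$.

## 4. DISCUSSION

Some lower restriction on $r$ is necessary in Theorem 2.2(a). If $\gamma>1/2$ and $k$ is large, no bipartite graph has a dense $k$-set. Hence $I\le(\frac12+o(1))\log\{1/(1-q)\}$, which is less than $D(r\|q)$ for small $r$.

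We have not found the best values of $r_0$ and $A$. Our results are asymptotic, and they do not cover dependent edges, densities varying with $n$, or thresholds proportional to the subnetwork size.

## SUPPLEMENTARY MATERIAL

The letters $B$ and $\delta$ denote positive constants that may change between occurrences. Inequalities are asserted for large $n$ or $m$. We use the Chernoff and Hoeffding bounds, including the form

$$\mathbb P\{\mathrm{Bin}(M,s)\ge\gamma M+y\}\le\exp\big[-MD(\gamma\|s)-\{\ell(\gamma)-\ell(s)\}y\big],\qquad s<\gamma,\ y\in\mathbb R.\tag{S.1}$$

### S1. Proof of Theorem 2.1(i)

Write $D=D(\gamma\|p)$ and $\pi_k=\mathbb P\{\mathrm{Bin}(K,p)\ge\gamma K\}$. The assumption $\mu_k\to0$ forces $k\to\infty$.

At a configuration with $y$ edges among $K$ pairs, the likelihood ratio of parameter $p$ to parameter $\gamma$ is $e^{-KD-\lambda(y-\gamma K)}$. The local limit theorem for $\mathrm{Bin}(K,\gamma)$ and a geometric sum give the stated formula for $\mu_k$. In particular $\pi_k\asymp e^{-KD}/k$. Since $\binom nk\ge(n/k)^k$, the assumption $\mu_k\to0$ also gives

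$$\log(kn)\le(1+o(1))kD/2.\tag{S.2}$$

Fix a $k$-set $S$. Considering the event that exactly one $k$-set is dense, we have

$$\mu_k\ge\mathbb P(\omega_\gamma\ge k)\ge\mu_k\,\mathbb P(\text{no $k$-set }T\ne S\text{ is dense}\mid S\text{ is dense}).$$

We show that the last probability tends to one. Put $J=S\cap T$, $j=|J|$ and $\alpha=D/\{8\log(1/p)\}<1$.

*Overlaps $j\le\alpha k$.* Given the edges of $S$, monotonicity shows that $T$ is dense with probability at most $p^{-\binom j2}\pi_k\le e^{jkD/16}\pi_k$. The fraction of sets $T$ with overlap $j$ is at most $(k^2/n)^j$.

If $kD\le8\log n$, the expected number of such dense $T$ is at most $\mu_k\sum_{j\ge0}(k^2/\sqrt n)^j=o(1)$. Otherwise $\mu_k\le n^ke^{-KD}\le e^{-k^2D/4}$, and the expected number is at most $\mu_ke^{k^2D/16}=o(1)$.

*Overlaps $\alpha k<j<k$.* Let $\mathbb Q$ be the product law with parameter $\gamma$ inside $S$ and $p$ elsewhere. The law conditioned on $S$ being dense has density $O(k)$ with respect to $\mathbb Q$. The density is $O(ke^{-\lambda\sqrt k})$ where $e(S)>\gamma K+\sqrt k$, so we may assume $e(S)\le\gamma K+\sqrt k$.

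Put $i=k-j$ and $M=K-\binom j2=i(k+j-1)/2$. Choose $\varepsilon>0$ with $\gamma-2\varepsilon>p$ and $(1+\alpha)D(\gamma-2\varepsilon\|p)>D$. If $T$ is dense, then

$$e(S)-e(J)\le(\gamma-\varepsilon)M\quad\text{or}\quad e(T)-e(J)\ge(\gamma-2\varepsilon)M.$$

By (S.2), the $\mathbb Q$-probability that this happens for some $T$ is at most

$$\sum_{1\le i<(1-\alpha)k}\Big\{k^ie^{-2\varepsilon^2M}+(kn)^ie^{-MD(\gamma-2\varepsilon\|p)}\Big\}\le2\sum_{i\ge1}e^{-\delta ik}=o(1/k).\qquad\square$$

### S2. Upper bounds in Theorem 2.2

**LEMMA S1** Obtain $\mathbb Q$ from a product law $\mathbb P$ by changing $M$ parameters from $q$ to values $s_f$ in a fixed compact subset of $(0,1)$. If $\mathbb Q(\mathcal A)\ge1/2$, then
$$-\log\mathbb P(\mathcal A)\le\sum_fD(s_f\|q)+O(\sqrt M).$$

*Proof.* Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ has mean $\sum_fD(s_f\|q)$ and variance $O(M)$. By Chebyshev's inequality, it is at most its mean plus $O(\sqrt M)$ on a subset of $\mathcal A$ of $\mathbb Q$-probability at least $1/4$. Integrate $d\mathbb P/d\mathbb Q$ over this subset. $\square$

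Define $s=s(m,k)<r$ by

$$KD(\gamma\|s)=\log\binom mk+2k.\tag{S.3}$$

By (S.1), $G(m,s)$ has a dense $k$-set with probability at most $e^{-2k}$. Lemma S1 gives $I\le D(s\|q)+O(1/m)$. The slope of $D(\gamma\|\cdot)$ on $(0,r]$ is at most $-4(\gamma-r)$, so

$$0<r-s\le\frac1{(k-1)(\gamma-r)}.\tag{S.4}$$

In case (a), the hypotheses and (2.2) imply $k\asymp\log m$ and $\gamma-r\ge\delta$. Thus $r-s=O(1/k)$ and $D(s\|q)-D(r\|q)=O((q-r)/k)$. In case (b), $k(\gamma-r)^2\to\infty$, so $r-s=o(\gamma-r)$. Both upper bounds on $I$ follow.

### S3. Lower bound in Theorem 2.2(a)

Put $h=K^{-1}\log\binom mk=D(\gamma\|r)$. For $k\asymp\log m$ we have $h\sim2\log m/k$.

A *$(b,h')$-rule* is a measurable map $\psi:[0,1]\to[0,1]$ that is the identity outside $[b,1-b]$ and satisfies $D(\psi(x)\|x)\le h'$ for all $x$.

**LEMMA S2** Let $k\asymp\log m$ and fix $b\in(0,1/2)$. There is a constant $B_1$ such that, uniformly over $(b,h')$-rules with $0\le h'\le h-B_1(\log k)/k$,
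$$\operatorname{av}_g\mathbb E\,\psi(P_g)\le\gamma+O(1/k).$$

*Proof.* Let $\eta_f=\{\psi(P_f)-P_f\}(X_f-P_f)/\sigma(P_f)^2$ when $P_f\in[b,1-b]$, and let $\eta_f=0$ otherwise. Then $1+\eta_f\in[0,1/b]$ is the likelihood ratio of Bernoulli$(\psi(P_f))$ to Bernoulli$(P_f)$.

For a fixed pair $g$ and a node set $J$, put
$$W_J=\prod_{f\subset J,\ f\prec g}(1+\eta_f).$$
Let $Z_g$ be the average of $W_S$ over the $k$-sets $S\supset g$. Apply (2.5) using only the factors with $f\subset S$, and average over $S$. This gives
$$\operatorname{av}_g\mathbb E[Z_g\{\psi(P_g)-\gamma\}]<0.$$
It therefore suffices to prove $\mathbb E|Z_g-1|=O(1/k)$.

*Truncation.* There is $B_0$ such that $y^{1+t}\le y+ty\log y+B_0t^2$ for $y\in[0,1/b]$ and $t\in[0,1]$. For $J\subset S$ with $|J|=j$, successive conditioning gives
$$\mathbb E(W_SW_J^t)\le\exp\Big\{th'\binom j2+B_0Kt^2\Big\}.$$
Put $y_j=\{4B_0K(k-j+3)\log k\}^{1/2}$ and take $t=y_j/(2B_0K)\le1$. Then
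$$\mathbb E\Big[W_S;\ \log W_J>h'\binom j2+y_j\Big]\le k^{-(k-j+3)}.$$

Choose a constant $\alpha\in(0,1)$ with $b^{-\alpha k}\le\sqrt m$. Set $\widetilde W_S=W_S$ if $\log W_J\le h'\binom j2+y_j$ for all $J\subset S$ with $j>\alpha k$, and set $\widetilde W_S=0$ otherwise. Let $\widetilde Z\le Z_g$ be the corresponding average. There are at most $k^{k-j}$ subsets of size $j$, so $\mathbb E\widetilde Z\ge1-k^{-2}$.

*Second moment.* Let $S,T\supset g$ and $J=S\cap T$. Then $W_SW_T=W_JW'$, where $W'$ uses once each pair $f\prec g$ contained in $S$ or in $T$. Since $\mathbb EW'=1$,

$$\mathbb E(\widetilde W_S\widetilde W_T)\le\begin{cases}1,&j=2,\\ b^{-\binom j2}\le m^{(j-2)/2},&3\le j\le\alpha k,\\ \exp\{h'\binom j2+y_j\},&j>\alpha k.\end{cases}$$

For independent uniform $S,T\supset g$, overlap $j$ has probability at most $(k^2/m)^{j-2}$. The first two cases thus contribute at most $1+O(k^2/\sqrt m)$ to $\mathbb E\widetilde Z^2$.

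For $j>\alpha k$, put $i=k-j$. The overlap probability is at most $(km)^i/\binom{m-2}{k-2}\le m^2(km)^ie^{-hK}$. The logarithm of the contribution of $j$ is therefore at most

$$2\log m+\Big[i\log(km)-\frac{hi(k+j-1)}2\Big]-(h-h')\binom j2+y_j.$$

The bracket is at most $-(\alpha/2)i\log m$. Since $k\asymp\log m$, the arithmetic–geometric mean inequality gives
$$2\log m+y_j\le(\alpha/2)i\log m+O(k\log k).$$
Also $(h-h')\binom j2\ge B_1\alpha^2k(\log k)/3$. For large $B_1$, each such $j$ contributes at most $e^{-k}$.

Hence $\mathbb E\widetilde Z^2\le1+O(k^{-2})$, and so $\mathbb E(\widetilde Z-1)^2=O(k^{-2})$. As $\mathbb E(Z_g-\widetilde Z)\le k^{-2}$, the lemma follows. $\square$

**LEMMA S3** Put $r_*=\min\{\gamma,q\}$. There are $b\in(0,1/2)$ and $r_0\in(0,r_*)$ with the following property. For every $u\in[r_0,r_*)$ there are a $(b,D(\gamma\|u))$-rule $\psi$ and a number $0\le\beta\le B(q-u)$ such that

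$$D(x\|q)\ge D(u\|q)+\beta\{\gamma-\psi(x)\}\qquad(0\le x\le1).\tag{S.5}$$

*Proof.* By Taylor's formula, $D(y\|x)/(y-x)^2$ extends to a positive smooth function on $(0,1)^2$. Thus $F(y,x)=\operatorname{sgn}(y-x)\sqrt{2D(y\|x)}$ is smooth, with $\partial_yF>0>\partial_xF$.

By the implicit function theorem, $F(y,x)=t$ has a smooth solution $y=\Psi(x,t)$ with $\partial_x\Psi>0$. It is defined for $x$ in a closed interval $\mathcal U\subset(0,1)$ centered at $r_*$ and for $t$ near $F(\gamma,r_*)$. Choose $b$ with $\mathcal U\subset[b,1-b]$.

For $u$ near $r_*$, let $\psi=\Psi(\cdot,F(\gamma,u))$ on $\mathcal U$, and let $\psi$ be the identity elsewhere. This is a $(b,D(\gamma\|u))$-rule with $\psi(u)=\gamma$. Put

$$\beta=\frac{\ell(q)-\ell(u)}{\psi'(u)},\qquad\Gamma=\sup_{x\ne u}\frac{|\gamma+\psi'(u)(x-u)-\psi(x)|}{(x-u)^2}.$$

By (2.1) and Pinsker's inequality, (S.5) holds once $\beta\Gamma\le2$.

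As $u\uparrow r_*$, both $\beta$ and $\Gamma$ stay bounded. For $\Gamma$, use Taylor's theorem on $\mathcal U$ and $|x-u|\ge\delta$ off $\mathcal U$. If $q\le\gamma$, then $\beta\to0$. If $q>\gamma$, then $F(\gamma,u)\to0$ and $\Psi(x,0)=x$. In that case $\psi$ tends to the identity in $C^2(\mathcal U)$, so $\Gamma\to0$. Either way $\beta\Gamma\to0$. $\square$

To finish, define $u\in(r,\gamma)$ by $D(\gamma\|u)=h-B_1(\log k)/k$. Since $\gamma-r\ge\delta$, we have $u-r=O((\log k)/k)$.

If $u\ge q$, then $D(r\|q)=O((q-r)^2)=O((q-r)(\log k)/k)$, and $I\ge0$ suffices. Otherwise, (2.4) and Lemmas S2 and S3 give

$$I\ge D(u\|q)-O\Big(\frac{q-u}k\Big)\ge D(r\|q)-O\Big((q-r)\frac{\log k}k\Big).\qquad\square$$

### S4. Lower bound in Theorem 2.2(b)

For large $k$, planting only inside $S$ would be visible in the degrees, so we center the perturbation. Fix $\varepsilon\in(0,1)$ and put

$$\kappa=k/m,\qquad\Lambda=\log(m/k),\qquad\theta^2=4(1-\varepsilon)\Lambda/k.$$

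Then $\Lambda\to\infty$, $\kappa\Lambda\to0$ and $k^{-1/2}\le\theta\to0$. Constants may depend on $\varepsilon$.

Fix $b>0$ with $b<\gamma<1-b$, and let $\sigma_0=\sigma\mathbf 1_{[b,1-b]}$. Put $\xi_f=(X_f-P_f)/\sigma(P_f)$ if $P_f\in[b,1-b]$, and $\xi_f=\zeta_f$ otherwise. These variables are uniformly bounded. Given $\mathcal F_f$, the variable $\xi_f$ has mean $0$ and variance exactly $1$, and $\mathbb E(\xi_fX_f\mid\mathcal F_f)=\sigma_0(P_f)$.

For a $k$-set $S$, define

$$a_S(\{v,w\})=(\mathbf 1_S(v)-\kappa)(\mathbf 1_S(w)-\kappa),\qquad W_S=\prod_f\{1+\theta a_S(f)\xi_f\},$$

and let $W_S^g$ be the product over $f\prec g$. Let $Z_g$ be the average of $W_S^g$ over $k$-sets $S\supset g$, and let $\bar Z_g$ be its average over all $k$-sets.

**LEMMA S4** Uniformly in $g$, we can write $Z_g-\bar Z_g=\Delta_g+\Delta_g'$ with $\mathbb E\Delta_g^2=o(\theta)$ and $\mathbb E|\Delta_g'|=o(\theta)$.

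*Proof.* *Step 1: mixed moments.* Let $|S\cap T|=j=xk$. Put $\bar\jmath=\kappa k$ and $z_v=(\mathbf 1_S(v)-\kappa)(\mathbf 1_T(v)-\kappa)$. Then

$$\sum_vz_v=j-\bar\jmath,\qquad\sum_vz_v^2\le j+3\bar\jmath,\qquad2\sum_fa_S(f)a_T(f)=(j-\bar\jmath)^2-\sum_vz_v^2.\tag{S.6}$$

In particular, $\sum_fa_S(f)a_T(f)=K(x^2+o(1))$, uniformly in $j$.

Let $\alpha,\beta\in[0,2]$, $a=a_S(f)$ and $a'=a_T(f)$. By Taylor's theorem, the conditional mean of $(1+\theta a\xi_f)^\alpha(1+\theta a'\xi_f)^\beta$ is at most $1+d_f$, where

$$d_f=\frac{\theta^2}2\{\alpha(\alpha-1)a^2+\beta(\beta-1)a'^2+2\alpha\beta aa'\}+B\theta^3(a^2+a'^2)$$

is deterministic. Given $\tau_g=\tau$, the mean of $\prod_{f\prec g}(1+d_f)$ is $\prod_{f\ne g}(1+\tau d_f)\le\exp(\tau\sum_{f\ne g}d_f)$. Hence

$$\mathbb E\{(W_S^g)^\alpha(W_T^g)^\beta\}\le\exp\Big(k\Lambda\big\{(1-\varepsilon)[\alpha(\alpha-1)+\beta(\beta-1)+2\alpha\beta x^2]_++o(1)\big\}\Big).\tag{S.7}$$

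*Step 2: truncation.* Put $U=e^{(1-\varepsilon/2)k\Lambda}$, $\widetilde W_S=W_S^g\mathbf 1\{W_S^g\le U\}$ and $x_0=\varepsilon/10$. With $t=\varepsilon/4$, we have $W_S^g-\widetilde W_S\le U^{-t}(W_S^g)^{1+t}$ and

$$-t(1-\varepsilon/2)+(1-\varepsilon)\{t(1+t)+2(1+t)x_0^2\}\le-\varepsilon^2/16+3\varepsilon^2/100<0.$$

So (S.7), with $\alpha=1+t$ and $\beta\in\{0,1\}$, gives

$$\mathbb E(W_S^g-\widetilde W_S)\le e^{-\delta k\Lambda},\qquad\mathbb E\{(W_S^g-\widetilde W_S)W_T^g\}\le e^{-\delta k\Lambda}\ \text{ if }x\le x_0.\tag{S.8}$$

For $x>x_0$, take $\alpha=\beta=1/(1+x^2)$. The bracket in (S.7) then vanishes, so

$$\mathbb E(\widetilde W_S\widetilde W_T)\le U^{2x^2/(1+x^2)}e^{o(k\Lambda)}\le e^{(1-\varepsilon/2)j\Lambda+o(k\Lambda)}.$$

Two independent uniform $k$-sets have overlap $j$ with probability at most $2^ke^{-j\Lambda}$. Thus the overlaps $j>x_0k$ contribute at most $e^{-\delta k\Lambda}$ to the average of $\mathbb E(\widetilde W_S\widetilde W_T)$.

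Let $w_S=(N/K)\mathbf 1\{g\subset S\}-1$, so that $Z_g-\bar Z_g=\mathbb E_S(w_SW_S^g)$ for uniform $S$. Set $\Delta_g=\mathbb E_S(w_S\widetilde W_S)$. By (S.8), the remainder satisfies $\mathbb E|\Delta_g'|\le2e^{-\delta k\Lambda}=o(\theta)$. Since $|w_S|\le2e^{2\Lambda}=e^{o(k\Lambda)}$, the preceding bounds also give

$$\mathbb E\Delta_g^2=\mathbb E_{S,T}\big[w_Sw_T\,\mathbb E(W_S^gW_T^g);\ j\le x_0k\big]+O(e^{-\delta k\Lambda}).\tag{S.9}$$

*Step 3: cancellation.* Condition on $\tau_g=\tau$. All bounds below are uniform in $\tau$. Because each $\xi_f$ has conditional variance one,

$$\mathbb E(W_S^gW_T^g\mid\tau)=\prod_{f\ne g}\{1+\tau\theta^2a_S(f)a_T(f)\}=(1+O(\theta^2))R_j.$$

Here $R_j=\prod_{v<w}(1+\tau\theta^2z_vz_w)$ depends on $S,T$ only through $j$. Put $R_j^*=R_j\mathbf 1\{j\le x_0k\}$.

Let $j$ be the overlap of independent uniform $k$-sets, and let $j'$ be the overlap when both are required to contain $g$. Imposing this requirement on only one set leaves the law of the overlap unchanged. Given $\tau$, the main term of (S.9) is therefore

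$$\mathbb ER_{j'}^*-\mathbb ER_j^*+O(\theta^2)(\mathbb ER_{j'}^*+\mathbb ER_j^*).\tag{S.10}$$

Couple the overlaps as follows. Insert the missing nodes of $g$ into each set, and delete equally many uniformly chosen nodes outside $g$. This takes at most four swaps, so $|j'-j|\le4$. Put $Y=|j-\bar\jmath|$.

Each swap changes two of the $z_v$. By (S.6), the terms of $\log R_j$ involving a given node sum, in absolute value, to at most
$$\theta^2(Y+1)+\theta^4(Y+4\bar\jmath).$$
Since $\theta^2\bar\jmath\le4\kappa\Lambda\to0$, it follows that $|\log R_{j'}-\log R_j|\le B\theta^2(Y+1)$. Equation (S.6) also gives $R_j,R_{j'}\le2e^{\theta^2Y^2}$. Both $R_j^*$ and $R_{j'}^*$ vanish unless $Y\le k/10$. Hence (S.10) is at most

$$B\,\mathbb E\Big[e^{\theta^2Y^2}\big\{\theta^2(Y+1)+\mathbf 1(|j-x_0k|\le4)\big\};\ Y\le k/10\Big].\tag{S.11}$$

The Chernoff bounds for the hypergeometric law (Janson *and others*, 2000, Theorems 2.1 and 2.10) give
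$$\mathbb P(Y\ge y)\le2e^{-\bar\jmath\varphi(y/\bar\jmath)},\qquad\varphi(z)=(1+z)\log(1+z)-z.$$
The function $\varphi(z)/z^2$ decreases, and $\bar\jmath\varphi\{k/(10\bar\jmath)\}\sim k\Lambda/10$. Thus $\mathbb P(Y\ge y)\le2e^{-9\Lambda y^2/k}$ for $0\le y\le k/10$.

As $2\theta^2\le8\Lambda/k$, we get $\mathbb E(e^{2\theta^2Y^2};Y\le k/10)=O(1)$. Also $\mathbb EY^2\le\bar\jmath$ and $\mathbb P(|j-x_0k|\le4)\le e^{-\delta k\Lambda}$. By Cauchy–Schwarz, (S.11) is
$$O\big(\theta^2\sqrt{\bar\jmath}+\theta^2+e^{-\delta k\Lambda}\big)=O\big(\theta\sqrt{\kappa\Lambda}\big)+o(\theta)=o(\theta).\qquad\square$$

We now prove the lower bound. Put $\rho=\ell(q)-\ell(\gamma)>0$.

The conditioned graph is not itself dense, so $\operatorname{av}_g\mathbb EP_g<\gamma$. Section S2 gives $I\le D(\gamma\|q)+O(\theta)$. By (2.4), (2.1) with $u=\gamma$, and Pinsker's inequality,

$$\operatorname{av}_g\mathbb E(P_g-\gamma)^2=O(\theta).\tag{S.12}$$

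Let $\psi(x)=x+\theta(1-\kappa)^2\sigma_0(x)$. Applying (2.5) to $W_S$ and averaging over $S$ gives $\operatorname{av}_g\mathbb E[Z_g\{\psi(P_g)-\gamma\}]<0$. By Lemma S4, (S.12) and Cauchy–Schwarz,

$$\operatorname{av}_g\mathbb E[\bar Z_g\{\psi(P_g)-\gamma\}]\le o(\sqrt\theta)\,O(\sqrt\theta)+o(\theta)=o(\theta).\tag{S.13}$$

Next multiply the almost sure identity (2.3) by $W_S$ and take expectations:

$$NI=\sum_g\mathbb E\Big[W_S^g\big\{D(P_g\|q)+\theta a_S(g)\sigma_0(P_g)(\ell(P_g)-\ell(q))\big\}\Big].$$

The second term in braces is read as zero when $P_g\notin[b,1-b]$. Since $\sum_g|a_S(g)|\le2k^2$, averaging over $S$ gives

$$I=\operatorname{av}_g\mathbb E\{\bar Z_gD(P_g\|q)\}+O(\theta\kappa^2).\tag{S.14}$$

Finally, $\sigma_0(x)\ge\sigma(\gamma)-B|x-\gamma|$ on $[0,1]$. By (2.1) and Pinsker's inequality, uniformly in $x$,

$$D(x\|q)\ge D(\gamma\|q)+\rho\{\gamma-\psi(x)\}+\rho\theta(1-\kappa)^2\sigma(\gamma)-O(\theta^2).$$

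Insert this into (S.14), and use (S.13), $\bar Z_g\ge0$ and $\mathbb E\bar Z_g=1$. The result is
$$I\ge D(\gamma\|q)+(1-o(1))\rho\,\sigma(\gamma)\theta.$$
Letting $\varepsilon\downarrow0$ completes the proof of Theorem 2.2. $\square$

### S5. Proof of Theorem 2.1(ii)

Put $d=(\gamma-p)/4$, $s_c=s(m_c,k)$, $D_c=D(\gamma\|s_c)$ and $\lambda_c=\ell(\gamma)-\ell(s_c)$. By (S.3), $D_c\le4/A$. We may therefore choose $A\ge1$ so large that, for every $c$,

$$s_c\ge r_0,\qquad\gamma-s_c\le d,\qquad\lambda_c+1/A\le4d^2,\qquad1/A\le d^4.$$

We claim that, uniformly in $c$,

$$I(m_c,k)=D(r_c\|q)+o(\gamma-r_c),\qquad D(s_c\|q)=D(r_c\|q)+o(\gamma-r_c).\tag{S.15}$$

Indeed, every sequence of choices of $c$ has a subsequence on which $k/\log m_c$ is bounded or tends to infinity. Theorem 2.2(a) or (b), together with (S.4), applies on that subsequence.

The event $\omega_\gamma<k$ forces the same event in each of the independent graphs on $V_1,\dots,V_C$. Hence
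$$-\log\mathbb P(\omega_\gamma<k)\ge\sum_c\binom{m_c}2I(m_c,k).$$

For the reverse bound, let $\mathbb Q$ use probability $s_c$ inside each $V_c$ and $p$ elsewhere. We show that $\mathbb Q(\omega_\gamma\ge k)\to0$.

First consider $k$-sets with fewer than $(1-d)k$ nodes in every $V_c$. At least $dK$ of their pairs have probability $p$, so their mean edge count is at most $(\gamma-4d^2)K$. The probability that one of them is dense is at most $n^ke^{-32d^4K}=o(1)$.

Now fix $c$ and $0\le i\le dk$. Consider dense sets $S=S_1\cup S_2$, where $S_1=S\cap V_c$ and $S_2=S\setminus V_c$ has $i$ nodes. Let $M=K-\binom{k-i}2\le ik$, and note that $\binom i2\le dM$. There are at most $\binom{m_c}k$ choices of $S_1$. We distinguish two cases.

- *At most $(\gamma-2d)i(k-i)$ edges join $S_1$ to $S_2$.* Then $e(S_1)\ge\gamma(K-M)+dM$. Since $D_c\le\lambda_c(\gamma-s_c)\le\lambda_cd$, inequality (S.1) bounds the probability of this by $e^{-KD_c}$. A union bound over $S_1$ alone gives $e^{-2k}$.

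- *More edges join them.* For given $S$, this has probability at most $e^{-8d^2i(k-i)}\le e^{-4d^2ik}$. Independently, we need $e(S_1)\ge\gamma K-ik$. By (S.1), this has probability at most $e^{-KD_c+\lambda_cik}$. A union bound over $S$ gives $e^{-2k}\exp\{i(\log n+\lambda_ck-4d^2k)\}\le e^{-2k}$.

Summing over $c$ and $i$ gives at most $2nke^{-2k}=o(1)$. Lemma S1 now yields
$$-\log\mathbb P(\omega_\gamma<k)\le\sum_c\binom{m_c}2D(s_c\|q)+O\Big(\sum_cm_c\Big).$$
The last term is negligible because $\gamma-r_c\ge\delta k^{-1/2}$. Together with (S.15), this proves the first formula. The second follows from the expansion after Theorem 2.2. $\square$
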